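# Limits of Pruning for GNNs: Matching 1-WL with One Walk Length per Layer Takes (2/3 − o(1))n Layers, and Θ(log n) on Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned message passing (Ma et al., 2025) shortens a graph neural network (GNN) by letting each layer aggregate over the endpoints of all walks of one prescribed length. Logarithmically many such layers were claimed to reproduce the 1-WL test. We determine how many are needed on simple unlabelled graphs with $n$ nodes, when the lengths may depend on $n$ but not on the input. We show that 1) the optimal number of layers is $(2/3-o(1))n$. 2) For fixed $\varepsilon>0$, large $n$ and $L\le(2/3-\varepsilon)n$, no choice of lengths reproduces $L$ rounds of 1-WL with fewer than $L$ layers, which refutes the logarithmic claim. 3) On forests, the optimal number of layers is $\Theta(\log n)$. The upper bounds assume injective aggregation and combination functions and use long odd walks, so they concern depth and not running time.

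## 1. Introduction

A message passing GNN (MP-GNN) alternates between collecting the features of neighboring nodes and applying a nonlinear update. With $L$ injective layers it has the power of $L$ rounds of the 1-dimensional Weisfeiler-Lehman (1-WL) test (Xu et al., 2019; Morris et al., 2019). Two graphs with $n$ nodes can require $(1-o(1))n$ rounds (Krebs & Verbitsky, 2015), so it is natural to replace some layers by longer propagation. Ma et al. (2025) proposed the $a_k$-walk framework, whose $k$-th layer aggregates over walks of length $a_k$. They state that $m$ layers with lengths $1,2,4,\dots$ are as powerful as $2^m-1$ rounds. This raises three questions: (1) How shallow can the best choice of lengths be? (2) Which property of the lengths decides the answer? (3) Is there a natural class of graphs on which logarithmic depth is attainable?

We answer all three. Long odd walks reach the full power of 1-WL in $\lceil 2n/3\rceil$ layers, and no input-independent choice of lengths improves the constant $2/3$. More generally, we assign to each sequence of lengths a weight that depends only on their parities. The sequence fails on graphs whose size is asymptotically at most its weight. If its lengths are large enough, it matches 1-WL on all graphs of size up to its weight minus two. On forests, $O(\log n)$ layers of long odd walks suffice, and this order is optimal even if every layer uses all walk lengths.

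The general lower bound builds on signed ladders that trap linear waves, known in physics as Aharonov–Bohm cages (Vidal et al., 1998; 2000; Creutz, 1999). An arbitrary sequence of lengths calls for an aperiodic sequence of cages. The main construction realizes any such sequence in a simple graph of bounded degree, using only $1+\varepsilon$ nodes per signed node, up to an additive constant. Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2. Preliminaries

### 2.1. Notations

Graphs are finite, simple, undirected and unlabelled. We write $A$ for the adjacency matrix, $\mathbf 1_X$ for the indicator vector of a node set $X$, $\odot$ for the pointwise product, and $\langle\cdot\rangle$ for linear span. The multiset $N^b_{walk}(v)$ contains each node $u$ with multiplicity $A^b(v,u)$. Logarithms are binary.

### 2.2. Walk Tests

Sets $S_1,S_2,\dots$ of positive integers define a test. Its initial coloring $\chi_0$ is constant, and

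$$\chi_k(v)=\Big(\chi_{k-1}(v),\ \big(\{\!\{\chi_{k-1}(u)\mid u\in N^b_{walk}(v)\}\!\}\big)_{b\in S_k}\Big).\tag{1}$$

The test *distinguishes* $G$ and $G'$ after $k$ layers if their multisets of $\chi_k$-colors differ. Taking all $S_k=\{1\}$ gives 1-WL.

Taking $S_k=\{a_k\}$ gives the framework defined by equations (7)–(8) of Ma et al. (2025). Every network in that framework computes functions of the colors (1), and injective aggregation and combination functions recover these colors.

### 2.3. Partition Spaces

A *partition space* consists of all real functions that are constant on the parts of some partition of the nodes. Let $\mathrm{alg}(Z)$ be the smallest partition space containing $Z$. When comparing $G$ and $G'$, let $U_k$ be the partition space of $\chi_k$ on their disjoint union. Then (1) becomes

$$U_0=\langle\mathbf 1\rangle,\qquad U_k=\mathrm{alg}\Big(U_{k-1}+\sum_{b\in S_k}A^bU_{k-1}\Big).\tag{2}$$

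The graphs are distinguished exactly when some vector in $U_k$ has different sums on $G$ and $G'$. An $A$-invariant partition space contains all the spaces of 1-WL, by induction on (2). This gives the following lemma.

**Lemma 2.1.** *If 1-WL distinguishes $G$ and $G'$ but a test has not done so after $k$ layers, then its space $U_k$ is not $A$-invariant.*

## 3. Schedules for Pruned Message Passing

### 3.1. The Weight of a Schedule

A *schedule* is a sequence $\mathbf a=(a_1,\dots,a_m)$ of positive integers, used with $S_k=\{a_k\}$. Layer $k$ is *odd* or *even* according to the parity of $a_k$. A *run* is a maximal interval of odd layers. If the runs have lengths $r_1,\dots,r_s$, the *weight* of the schedule is

$$w(\mathbf a)=\sum_{j=1}^s\big(\lfloor 3r_j/2\rfloor+1\big).$$

Runs are separated by even layers, so $w(\mathbf a)\le 3m/2+1$.

### 3.2. The Parity Test and the All-Walk Test

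The *parity test* of a schedule lets $S_k$ contain all positive integers with the parity of $a_k$. The *all-walk test* lets every $S_k$ contain all positive integers. A single long walk length is as informative as its whole parity class.

**Lemma 3.1.** *(i) For every $n$ there is $a^*(n)$ such that each schedule with all entries at least $a^*(n)$ produces the same partitions as its parity test, on every graph with at most $2n$ nodes.*

*(ii) On a fixed graph with at most $2n$ nodes, the same holds for the constant schedules $(a,\dots,a)$ for all but at most $4n^3$ odd values of $a$.*

## 4. Expressive Power of Pruned Frameworks

### 4.1. Optimal Depth on General Graphs

We first construct hard pairs for every schedule.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $C$ such that, for every schedule $\mathbf a$ with $m\ge1$ layers, there are graphs $G^+$ and $G^-$ with the following properties.*

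1. *They have the same number of nodes, at most $(1+\varepsilon)w(\mathbf a)+C$, and maximum degree at most $C$.*
2. *The schedule $\mathbf a$ does not distinguish them.*
3. *1-WL distinguishes them within $m+1$ rounds.*

*The graphs depend only on $\varepsilon$ and the parities of the entries of $\mathbf a$.*

The proof uses two kinds of cage. A short cage costs about two nodes. It withstands any number of even layers and takes one odd layer to cross. A long cage costs about three nodes and takes two odd layers to cross. The weight is the cost of combining them, and for long walks no asymptotically cheaper obstruction exists.

**Theorem 4.2.** *Let $G$ and $G'$ have at most $n$ nodes each, and suppose that 1-WL distinguishes them.*

1. *Every schedule with $w(\mathbf a)\ge n+2$ and all entries at least $a^*(n)$ distinguishes them.*
2. *The constant schedule with $\lceil 2n/3\rceil$ layers of odd length $a$ distinguishes them whenever $a\ge a^*(n)$. For the given pair, it fails for at most $4n^3$ odd values of $a$.*

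Let $D(n,L)$ be the least number of layers in a schedule that distinguishes every pair of graphs, with at most $n$ nodes each, that 1-WL distinguishes in $L\ge1$ rounds.

**Corollary 4.3.** *We have $D(n,L)\le\min\{L,\lceil 2n/3\rceil\}$. For every $\varepsilon>0$ and all large $n$, we have $D(n,L)=L$ whenever $L\le(2/3-\varepsilon)n$. Hence, uniformly in $L$ as $n\to\infty$,*

$$D(n,L)=(1-o(1))\min\{L,\,2n/3\}.$$

### 4.2. Optimal Depth on Forests

On forests, pruning reduces the worst-case depth exponentially.

**Theorem 4.4.** *Let $G$ be a forest and $G'$ any graph not isomorphic to it, each with at most $n$ nodes. The constant schedule with $12\lfloor\log n\rfloor+12$ layers of odd length $a$ distinguishes them whenever $a\ge a^*(n)$. For the given pair, it fails for at most $4n^3$ odd values of $a$.*

The difficulty is that no root is given, and a layer sees only the endpoints of walks. We first locate a root by repeatedly halving a set that the colors can recognize. We then double, at each step, the size of the subtrees that the colors determine.

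**Theorem 4.5.** *For every $K\ge2$ there are two non-isomorphic trees, with $7\cdot4^K-1$ nodes each and maximum degree 3, that the all-walk test does not distinguish in $K-1$ layers. In particular, no schedule with $K-1$ layers distinguishes them.*

We use the known fact that 1-WL distinguishes every forest from every graph not isomorphic to it (see Arvind et al., 2017). Thus matching 1-WL on forests takes $\Theta(\log n)$ layers.

### 4.3. Consequences for the Doubling Schedule

Our Theorem 4.1 contradicts Theorem 4.1 of Ma et al. (2025). For the schedule $1,2,4,\dots$, our construction gives one pair that defeats every depth, although three rounds of 1-WL distinguish it.

The gap is in their Lemma E.5. Its proof writes every vector expression as a pointwise product of vectors $A^j\mathbf 1$, which omits expressions such as $A(A\mathbf 1\odot A\mathbf 1)$.

Their Algorithm 5 rehashes after every step of a walk. That is a different procedure, with one nonlinear operation per step. Our results concern their equations (7)–(8), which are also the form used in their proof and in their Algorithm 9.

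## 5. Layer Complexity

Table 1 lists the worst-case number of layers needed to match 1-WL. In the first row, the general bound is due to Krebs and Verbitsky (2015), and unions of two paths give the bound for forests.

*Table 1. Layers needed on graphs with at most $n$ nodes.*

| Method | General graphs | Forests |
|---|---|---|
| MP-GNN | $(1-o(1))n$ | $\Theta(n)$ |
| Best schedule | $(2/3-o(1))n$ | $\Theta(\log n)$ |

We do not estimate $a^*(n)$. For a fixed pair, however, a length drawn uniformly from the first $\lceil4n^3/\delta\rceil$ odd numbers attains the upper bounds with probability at least $1-\delta$. Computing such a layer is more expensive than computing an ordinary one, so the table makes no claim of faster execution.

## 6. Conclusion

With one input-independent walk length per layer, pruning can remove asymptotically one third of the worst-case depth of an MP-GNN, and no more. For long walks, the size of the graphs that a schedule can handle is governed by its runs of odd layers. Logarithmic depth is attainable on forests, where it is also necessary. We leave open whether lengths bounded independently of $n$ can attain the constant $2/3$.

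# Appendix

## A. Related Work

**Iteration numbers.** Kiefer and McKay (2020) constructed graphs on which 1-WL takes $n-1$ rounds to stabilize. Lichter et al. (2019) studied a walk refinement that colors pairs of nodes and records the colors along each walk. They bounded its iterations through chains of algebras, and our dimension count is in the same spirit. Grohe and Verbitsky (2006) obtained logarithmic round bounds on graphs of bounded treewidth using higher-dimensional WL. Theorem 4.4 uses only node colors.

**Walks and spectra.** Walk counts alone are weaker than 1-WL (Dell et al., 2018; Fuhlbrück et al., 2024). Arvind et al. (2024) studied refinement with walk counts as colors of node pairs. Gai et al. (2025) proved that this refinement can take linearly many iterations to reach its own limit, which is stronger than 1-WL. Our hard pairs are distinguished by 1-WL itself, and we determine the leading constant for single-length layers. Mathys et al. (2026) study architectures that separate propagation distance from nonlinear depth.

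**Ideas used in the constructions.** The short cage comes from the ladder of Creutz (1999), and the long cage from the diamond chain of Vidal et al. (2000). Their cancellations resemble those in the gadgets of Cai et al. (1992). Sending many successive color splits through one gadget also occurs in Berkholz et al. (2017). The subtree argument follows the idea of tree contraction (Miller & Reif, 1985). The tree lower bound uses spectrally interchangeable branches, an idea due to Schwenk (1973) and studied further by Fuhlbrück et al. (2024).

## B. Proofs

### B.1. Proof of Lemma 3.1

Fix a graph with at most $2n$ nodes, a node set $X$, nodes $u,v$, and a parity. For positive $b$ of that parity, the spectral theorem gives

$$f(b):=(A^b\mathbf 1_X)(u)-(A^b\mathbf 1_X)(v)=\sum_j c_j\mu_j^b,$$

where the $\mu_j$ are the distinct absolute values of the nonzero eigenvalues. By Rolle's theorem and induction on the number of terms, such a sum is identically zero or has fewer than $2n$ real zeros.

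(i) For each $n$ there are finitely many such functions. Choose $a^*(n)$ larger than every zero of those that are not identically zero. A length $a\ge a^*(n)$ then separates every pair of nodes that some length of the same parity separates. Induction on the layers proves the claim.

(ii) For each pair $u,v$ separated by the parity test with all layers odd, take the first separating layer. Choose a color class $X$ of the preceding layer for which $f$ is not identically zero, and exclude the zeros of $f$. This excludes at most $\binom{2n}{2}2n\le4n^3$ values. For any other odd $a$, induction on the layers shows that the partitions agree. ∎

### B.2. Proof of Theorem 4.1

We encode the schedule as a chain of cells and realize the chain by two graphs. We then analyze the schedule and 1-WL on these graphs.

**Step 1: the chain.** A cell is either a *rung*, with ports $1,2$, or a *hub*, with the single port $1$. Put $\sigma_1=1$ and $\sigma_2=-1$.

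Start with one rung. For each run of $(a_2,\dots,a_m)$ in order, of length $r$, append:

- one rung;
- then $\lfloor(r-1)/2\rfloor$ pairs consisting of a hub followed by a rung;
- then one more rung if $r$ is even.

This adds $r$ cells and $\lfloor3r/2\rfloor+1$ ports. If $m\ge2$ and $a_m$ is even, append a final rung.

Number the cells $1,\dots,T$. Then $T\le m$, cells $1$ and $T$ are rungs, and there are at most $w(\mathbf a)+4$ ports.

**Step 2: the graphs.** Fix $N\ge2$ with $(N+2)/(N-1)\le1+\varepsilon$, and put $M=2N^3$ and $\ell=4NM$. For $1\le k<N$, define the Helmert vector $\eta_k$ on $\{1,\dots,N\}$ by

$$\eta_k(x)=\begin{cases}0&x<k,\\ N-k&x=k,\\ -1&x>k.\end{cases}$$

These vectors are pairwise orthogonal and have sum zero. The span of $\mathbf 1,\eta_1,\dots,\eta_k$ consists of the functions that are constant on $\{k+1,\dots,N\}$.

Cut the chain into consecutive *segments* of $\ell$ cells, the last one possibly shorter. Group the segments into *bundles* as follows. The last segment forms a bundle by itself. The other segments are grouped by their pattern of rungs and hubs, into bundles of $N-1$ segments, with at most one smaller bundle per pattern. Give the segments in each bundle the *ranks* $1,2,\dots$ in chain order.

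The segments of a bundle share their nodes. For each bundle, each position in its pattern and each port at that position, create a *class* of nodes divided into $N$ *blocks*. A block has $M$ nodes at the first and last positions, and one node elsewhere.

Add edges by the following rules. Only (E3) depends on the sign of $G^\pm$.

- **(E1)** Take a class with port $i$ and any class at the next position of the same bundle. Join block $x$ of the former completely to block $y$ of the latter if $i=1$ and $x=y$, or if $i=2$ and $x\ne y$.

- **(E2)** For bundles $B,B'$, possibly equal, let $\Lambda$ contain the pairs $(k,k')$ such that segment $k$ of $B$ is immediately followed by segment $k'$ of $B'$. Take block $x$ of the class with port $i$ at the last position of $B$, and block $y$ of any class at the first position of $B'$. If $\Lambda\neq\emptyset$, join them by a regular bipartite graph of degree
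$$\sum_{(k,k')\in\Lambda}\big(N^2+\sigma_i\eta_k(x)\eta_{k'}(y)\big).$$

- **(E3)** In cell $T$, join block $x$ of port $i$ to block $y$ of port $j$ by a regular bipartite graph of degree
$$N^2\pm\sigma_i\sigma_j\eta_1(x)\eta_1(y).$$
If the two blocks coincide, place a regular graph of this degree on that block.

All these degrees lie in $[0,M)$ and $M$ is even, so the required simple graphs exist. No two rules concern the same pair of classes.

Since each $\eta_k$ has sum zero, the number of neighbors that a node has in a given class depends only on its own class. It does not depend on the sign. We can therefore add the last rule.

- **(E4)** Whenever the degree in a class with port $i$ differs in parity from $i$, add a *marker* node adjacent to the whole class. Then add two *seed* nodes, each adjacent to block $1$ of both classes of cell $1$.

Consider a bundle of $N-1$ full segments with $e\ge\ell$ ports each. It accounts for $(N-1)e$ ports and uses at most $Ne+4NM+e\le(N+2)e$ nodes, including markers. There are at most $2^\ell+1$ other bundles, each of size bounded in terms of $N$. Each class has at most $NM$ nodes and is joined to $O(N)$ classes. This proves property 1.

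**Step 3: the action of the adjacency matrices.** Regard $G^+$ and $G^-$ as graphs on the same node set, with adjacency matrices $A_+$ and $A_-$. Let $F_0$ be spanned by the indicators of the classes and of the individual markers and seeds.

Suppose that cell $t$ lies in a segment of rank $k$. For each of its ports $i$, let $b_{t,i}$ equal $\eta_k(x)$ on block $x$ of the corresponding class, and zero outside that class. These vectors are orthogonal to one another and to $F_0$. Put

$$p_t=\sum_i b_{t,i},\qquad q_t=\sum_i\sigma_ib_{t,i},\qquad F_t=F_0+\langle b_{s,i}:s\le t\rangle.$$

Ranks increase along the chain. So on each class, $F_t$ consists of the span of $\mathbf 1$ and an initial sequence of Helmert vectors. Hence every $F_t$ is a partition space.

**Lemma B.1.** *Set $q_0=0$ and $p_{T+1}=\pm q_T$. There are positive numbers $\alpha_t,\beta_t$, independent of the sign, such that*

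$$A_\pm F_0\subseteq F_0+\langle p_1\rangle,\qquad A_\pm\mathbf 1\in\tfrac2Np_1+F_0,\tag{3}$$

$$A_\pm b_{t,i}\in\alpha_tq_{t-1}+\beta_t\sigma_ip_{t+1}+F_0.\tag{4}$$

*Moreover, $A_+$ and $A_-$ agree on $F_{T-1}$, and*

$$(A_+-A_-)b_{T,i}=2\beta_T\sigma_iq_T.\tag{5}$$

*Proof.* Indicators of classes and markers are mapped into $F_0$, independently of the sign. Cell $1$ has rank $1$, and $\eta_1+\mathbf 1$ is $N$ times the indicator of $x=1$. So the indicator of each seed is mapped into $p_1/N+F_0$. This gives (3).

For (4), let cell $t$ have rank $k$. Values at markers and seeds belong to $F_0$ and do not depend on the sign. The remaining contributions are as follows.

Under (E1), we use $\sum_{x\ne y}\eta_k(x)=-\eta_k(y)$. If the blocks of cell $t$ have size $s$, the contribution at the next position is $s\sigma_ip_{t+1}$. The contribution at the previous position is $sq_{t-1}$.

Under (E2), we sum the prescribed degrees against $\eta_k$. The terms $N^2$ vanish. By orthogonality, so do all terms that belong to other segments of the bundle. What remains is $\|\eta_k\|^2\sigma_ip_{t+1}$ if $t<T$ ends a segment, and $\|\eta_k\|^2q_{t-1}$ if $t$ begins one.

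Under (E3), the contribution for $t=T$ is $\pm\|\eta_1\|^2\sigma_iq_T$. This is the only contribution that depends on the sign, which proves the remaining claims. ∎

**Step 4: the schedule fails.** For a rung $t$, put $W_t=F_{t-1}+\langle p_t\rangle$. Since $\sigma_1+\sigma_2=0$, equation (4) gives $A_\pm p_t\in F_{t-1}$. Lemma B.1 now shows that $W_t$ is invariant under both matrices and that they agree on it. This includes $t=T$.

Say that the test is *held at $t$* if every node has the same color in $G^+$ and $G^-$, and all color indicators lie in $F_t$. In that case the graphs are not distinguished. Since $\mathbf 1\in W_1\subseteq F_1$, the test is held at $1$ after its first layer.

Suppose that the test is held at $t<T$. All powers of $A_+$ and $A_-$ agree on $F_t\subseteq W_T$, so we write $A$ for either. If $A^aF_t\subseteq F_{t'}$ with $t'\ge t$, a layer of length $a$ leaves the test held at $t'$. We need three cases.

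(a) *Cell $t+1$ is a rung.* Then $F_t\subseteq W_{t+1}\subseteq F_{t+1}$. After any layer, the test is held at $t+1$.

(b) *Cells $t,t+1$ are rungs and $a$ is even.* We have $F_t=W_t+\langle q_t\rangle$. Modulo $W_t$, equation (4) gives
$$Aq_t\equiv2\beta_tp_{t+1},\qquad Ap_{t+1}\equiv2\alpha_{t+1}q_t.$$
Hence $A^aF_t\subseteq F_t$, and the test remains held at $t$.

(c) *Cells $t,t+1,t+2$ are a rung, a hub and a rung, and $a$ is odd.* Modulo $W_t$, equation (4) shows that $A$ maps $\langle q_t,p_{t+2}\rangle$ into $\langle b_{t+1,1}\rangle$, and maps the latter space into the former. Hence $A^aF_t\subseteq F_{t+1}$, and the test is held at $t+1$.

By Step 1, each odd layer after layer $1$ falls under (a) or (c) and advances one cell. Each even layer after layer $1$ falls under (b). The test is therefore held at some cell after all $m$ layers, which proves property 2.

**Step 5: 1-WL succeeds.** Let $\Pi$ be the diagonal matrix of degrees modulo $2$, which is the same for both graphs. By (E4), $\Pi$ preserves $F_0$, fixes each $b_{t,1}$ and annihilates each $b_{t,2}$.

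Put $x_t=(\Pi A_\pm)^t\mathbf 1$. By Lemma B.1 and induction, for $1\le t\le T$ the vector $x_t$ does not depend on the sign, and

$$x_t\in c_tb_{t,1}+F_{t-1}\quad\text{for some }c_t>0.$$

Equation (5) and orthogonality give

$$x_T^\top(A_+-A_-)x_T=2\beta_Tc_T^2\|b_{T,1}\|^2\ne0.$$

Degree parity is determined after one round of 1-WL. By induction, $x_t$ is a function of the round-$t$ color, and it is the same function in both graphs. So $x_T\odot A_\pm x_T$ is a function of the round-$(T+1)$ color, with different sums on $G^+$ and $G^-$. Since $T\le m$, this proves property 3. ∎

### B.3. Proof of Theorem 4.2

By Lemma 3.1, it suffices to analyze the parity test. Suppose that it fails after $m$ layers. By Lemma 2.1, none of $U_0,\dots,U_m$ is $A$-invariant. Every color occurs in $G$, so the gains $d_k=\dim U_k-\dim U_{k-1}$ satisfy

$$\sum_{k=1}^m d_k\le n-1.\tag{6}$$

If an $A$-invariant space lies between $U_{k-1}$ and $U_k$, both inclusions are strict, and so $d_k\ge2$. We use this to prove three facts.

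(a) *An odd layer has $d_k\ge1$. If $d_k=1$, then $U_k=U_{k-1}+AU_{k-1}$.* This holds because $U_{k-1}\subsetneq U_{k-1}+AU_{k-1}\subseteq U_k$.

(b) *If layer $k<m$ is odd and $d_k=1$, then $d_{k+1}\ge2$.* Write $U=U_{k-1}$ and $Z=U+AU+A^2U$. By (a), we have $A^3U\subseteq U_k=U+AU$, so $Z$ is invariant. Also $U_k\subseteq Z\subseteq U_{k+1}$. Indeed, $A^2U$ lies in both $AU_k$ and $A^2U_k$, and one of these lies in $U_{k+1}$.

(c) *If layer $k$ is even, $d_k\le1$, and layer $k+1$ is odd, then $d_{k+1}\ge2$.* Let $E=\sum_{j\ge0}A^{2j}U_{k-1}$, so that $U_k=\mathrm{alg}(E)$. If $E=U_{k-1}$, then $U_k=E$. Otherwise $U_k=E$ by dimension. In both cases $U_k$ is $A^2$-invariant. Hence $U_k+AU_k$ is $A$-invariant, and it lies between $U_k$ and $U_{k+1}$.

Thus every layer adjacent to an odd layer of gain $1$ has gain at least $2$. In particular, a run of length $r$ has total gain at least $\lfloor3r/2\rfloor$. If all layers are odd, (6) gives $m<2n/3$. This proves part 2.

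For part 1, let each even layer of gain at least $2$ give one unit to each adjacent odd layer. All values remain nonnegative, and every odd layer adjacent to an even layer now has value at least $2$. A run with even layers on both sides therefore has at most $\lfloor(r-1)/2\rfloor$ values equal to $1$. Its total is at least

$$2r-\lfloor(r-1)/2\rfloor=\lfloor3r/2\rfloor+1.$$

At most two runs touch an end of the schedule. Hence $w(\mathbf a)-2\le n-1$ by (6), contrary to the hypothesis. ∎

### B.4. Proof of Corollary 4.3

The upper bound follows from the schedule $(1,\dots,1)$ and Theorem 4.2.

Let $L\le(2/3-\varepsilon)n$, and consider a schedule with $m<L$ layers. If $m=0$, it fails on the two graphs with two nodes. Otherwise its weight is at most $3m/2+1\le3L/2$. Theorem 4.1 gives a pair on which it fails, which 1-WL distinguishes within $L$ rounds. Each graph has at most $(1+\varepsilon)(1-3\varepsilon/2)n+C$ nodes, which is at most $n$ for large $n$. Thus $D(n,L)=L$.

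The asymptotic formula follows because $D(n,L)$ is nondecreasing in $L$. ∎

### B.5. Proof of Theorem 4.4

We first analyze the all-walk test on a tree $\Gamma$ with at most $n$ nodes.

A set is *visible at time $t$* if it is a union of color classes after $t$ layers. If $X$ is nonempty and visible at time $t$, then the colors at time $t+1$ determine all vectors $A^j\mathbf 1_X$. In particular, they determine the distance to $X$. A *root set* is a single node or a pair of adjacent nodes.

**Lemma B.2.** *Some root set is visible at time $5\lfloor\log n\rfloor$.*

*Proof.* Let $X\ne\emptyset$ be visible at time $t$. We claim that one of the following holds.

1. $X$ is a root set.
2. A nonempty proper subset of $X$ is visible at time $t+3$.
3. $X$ is independent, and some nonempty $Y$ with $|Y|\le|X|$ is visible at time $t+2$. If $Y$ is independent, then $|Y|\le|X|/2$.

Suppose that the first two fail. Then $X$ is a single color class at time $t+3$, so $\Gamma[X]$ is regular, say of degree $d$. It is disconnected, since a regular tree has at most two nodes.

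Let $\delta\ge2$ be the least distance between two components of $\Gamma[X]$, and put $r=\lfloor\delta/2\rfloor$. Let $S$ be the set of nodes at distance exactly $r$ from $X$. For $y\in S$, the number $\mu(y)=(A^r\mathbf 1_X)(y)\ge1$ counts the nodes of $X$ at distance $r$ from $y$. Define

$$Y=\{y\in S:\mu(y)\ge2\text{ or }y\text{ has a neighbor in }S\}.$$

This set is visible at time $t+2$.

To see that $Y\ne\emptyset$, take a path of length $\delta$ between two components. A node of $X$ at distance less than $r$ from a middle node of this path would be at distance less than $\delta$ from both ends, which is impossible. So the middle node, or both middle nodes, lie in $S$ and hence in $Y$.

For $x\in X$, the value $(A^r\mathbf 1_Y)(x)$ counts the nodes of $Y$ at distance $r$ from $x$. It is determined at time $t+3$, so it equals a constant $e\ge1$ on $X$.

A node at distance less than $r$ from $X$ has a unique nearest node in $X$. Indeed, two nearest nodes would be at distance less than $\delta$ and so lie in the same component, while a subtree has a unique node nearest to any given node. Group the nodes at distance less than $r$ from $X$ by their nearest node. The groups are disjoint and connected, and we contract each of them.

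The contraction shows that the following graph on $X\cup Y$ is a minor of $\Gamma$, and hence a forest. It has the edges of $\Gamma[X]$ and $\Gamma[Y]$, together with all pairs $x\in X$, $y\in Y$ at distance $r$. In this forest, every node of $Y$ has degree at least $2$, and every node of $X$ has degree $d+e$. A forest has a node of degree at most $1$, so $d=0$ and $e=1$.

It follows that $|X|=\sum_{y\in Y}\mu(y)\ge|Y|$. If $Y$ is independent, then $\mu\ge2$ on $Y$. This proves the claim.

If case 3 yields a set $Y$ that is not independent, apply the claim to $Y$. Now case 1 or case 2 must hold. In case 2, take the smaller of the subset and its complement. Thus, by time $t+5$, we have a visible root set or a visible nonempty set of size at most $|X|/2$. Starting with all nodes and iterating proves the lemma. ∎

**Lemma B.3.** *The partition of $\Gamma$ does not change after time $6\lfloor\log n\rfloor+3$.*

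*Proof.* Take the root set from Lemma B.2, and define depth as the distance from it. After one more layer, colors determine depth. Write $\Gamma_v$ for the rooted subtree consisting of $v$ and its descendants.

If $v$ has depth $i$ and a color class $X$ has depth $j\ne i$, then $(A^{|i-j|}\mathbf 1_X)(v)$ counts the descendants or ancestors of $v$ in $X$. Each further layer therefore reveals the colors of all ancestors, and the number of descendants of each color.

Call $v$ *settled* if $\Gamma_u\cong\Gamma_v$ for every $u$ of the same color. Suppose that all nodes with $|\Gamma_v|<s$ are settled. Call these nodes *light*, and the others *heavy*. The current color determines whether a node is light and, if it is, the isomorphism type of its subtree.

Let $v$ be heavy with $|\Gamma_v|<2s$, and let $u$ have the same color as $v$ after one more layer. Then $\Gamma_u$ and $\Gamma_v$ contain equally many nodes of each previous color. Both have fewer than $2s$ nodes, so each has at most one heavy node per depth. Their heavy nodes therefore form paths of equal length starting at $u$ and $v$.

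Within either subtree, consider the heavy node at depth $j$. The multiset of types of its light children is obtained as follows. Take the types of all light nodes at depth $j+1$, and remove the types of the children of light nodes at depth $j$. Both multisets are determined by the color counts. Hence $\Gamma_u\cong\Gamma_v$, and $v$ is now settled.

The hypothesis is vacuous for $s=1$, so all nodes are settled after $\lfloor\log n\rfloor+1$ such layers. After one further layer, two nodes of equal color have isomorphic subtrees, and so do their ancestors at each depth. An automorphism of $\Gamma$ then maps one node to the other. No later layer can separate them. ∎

Now let $G$ be a forest, and put $t=6\lfloor\log n\rfloor+3$. A color at time $t+2$ determines the set of time-$(t+1)$ colors in its component. So two components that share a color at time $t+2$ have the same color sets at times $t$ and $t+1$. By Lemma B.3, their union has equally many colors at these two times, and its partition never changes again. Consequently, $G$ has the same partition at times $t+2$ and $t+3$.

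Suppose that $G'$ is not distinguished from $G$ at time $t+3$. Every color then occurs in $G$, so $U_{t+2}=U_{t+3}$ on the disjoint union. By (2), this space is $A$-invariant. Since 1-WL distinguishes $G$ from $G'$, this contradicts Lemma 2.1.

Finally, two odd layers of the parity test simulate one all-walk layer, because every positive even power of $A$ is a product of two odd powers. Thus $2(t+3)=12\lfloor\log n\rfloor+12$ odd layers suffice. Lemma 3.1 completes the proof. ∎

### B.6. Proof of Theorem 4.5

Let $P_0$ be the path with seven nodes, rooted at its middle. Let $Q_0$ have a root with two children, of which one is a leaf and the other has two leaf children.

Both $P_{k+1}$ and $Q_{k+1}$ have a root with two children:

- In $P_{k+1}$, one child has two copies of $P_k$ below it, and the other has two copies of $Q_k$.
- In $Q_{k+1}$, each child has one copy of $P_k$ and one copy of $Q_k$ below it.

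By induction, $P_k$ and $Q_k$ are not isomorphic as rooted trees. For $k\ge1$, both have $7\cdot4^k-1$ nodes and maximum degree $3$. For $K\ge2$, the roots are the unique centroids, so $P_K$ and $Q_K$ are also non-isomorphic as unrooted trees.

Work on the disjoint union of $P_K$ and $Q_K$. Give level $2k$ to the roots of the copies of $P_k$ and $Q_k$, and level $2k+1$ to their parents. For $0\le k<K$, let $Z_k$ consist of the functions that:

- are constant on each level above $2k$;
- restrict to one common function on all copies of $P_k$;
- restrict to one common function on all copies of $Q_k$.

These are partition spaces. Each vector in $Z_{K-1}$ has equal sums on the two trees, since both contain two copies of $P_{K-1}$ and two of $Q_{K-1}$. We have $\mathbf 1\in Z_0$, so by (2) it suffices to prove

$$A^jZ_k\subseteq Z_{k+1}\qquad(j\ge0,\ 0\le k\le K-2).\tag{7}$$

Fix $x\in Z_k$ and a real number $z>3$, and put $y=(zI-A)^{-1}x$. Write $v^\uparrow$ for the parent of $v$, with $y(v^\uparrow)=0$ at the two top roots. Eliminating variables from the leaves upward gives

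$$y(v)=g(v)\,y(v^\uparrow)+h(v),\tag{8}$$

where, with sums over the children $c$ of $v$,

$$g(v)=\frac1{z-\sum_cg(c)},\qquad h(v)=g(v)\Big(x(v)+\sum_ch(c)\Big).$$

The sums $\sum_c g(c)$ at the roots of $P_0$ and $Q_0$ agree, because

$$2\cdot\frac{z^2-1}{z(z^2-2)}=\frac1z+\frac z{z^2-2}.$$

Hence $g$ is constant on every level.

On level $2k$, the function $h$ takes a value $h_P$ at the roots of copies of $P_k$, and a value $h_Q$ at the roots of copies of $Q_k$. Every node at level $2k+2$ has two grandchildren of each kind. Writing $g_i$ and $x_i$ for the constant values on level $i$, its value of $h$ is

$$g_{2k+2}\big(x_{2k+2}+g_{2k+1}(2x_{2k+1}+2h_P+2h_Q)\big).$$

Thus $h$ is constant on level $2k+2$, and therefore on each higher level. Applying (8) from the top shows that $y$ is constant on each of these levels. Continuing downward, (8) gives the same values on all copies of $P_{k+1}$, and likewise on all copies of $Q_{k+1}$.

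So $y=\sum_{j\ge0}z^{-j-1}A^jx$ lies in $Z_{k+1}$ for every $z>3$. Comparing coefficients proves (7). ∎
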